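# The Memory of Deterministic Monitors for Regular $k$-Safety Hyperproperties

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regular $k$-safety hyperproperty can be monitored on $m$ traces in lockstep by keeping one automaton state for every $k$-tuple of traces. This takes $O(m^k)$ bits. The least memory of any deterministic monitor is given by the canonical bad-prefix automaton of arity $m$, introduced by Finkbeiner, Haas, and Torfah. We study how this optimum grows with $m$.

For every $k\ge2$, we show that it is either $O(1)$, or $\Theta(m)$, or between $\Omega(m\log m)$ and $O(m^{k-\varepsilon})$ for some $\varepsilon>0$, or $\Theta(m^k)$. Hence any asymptotic saving over $m^k$ bits is a polynomial saving. Conversely, every rate $m^a\log^b m$ with rational $a>0$ and $b$ that these gaps allow is the optimal memory of a HyperLTL formula with $k$ universal quantifiers. Among the functions that are $\Omega(m\log^2m)$ and computable in linear space, we characterize the possible rates exactly, up to constant factors. Finally, constant memory is decidable, but no algorithm separates memory $O(m)$ from memory $\Theta(m^k)$.

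**Index Terms.** Hyperproperties, Automata, Runtime monitoring, Space complexity.

## I. Introduction

Information-flow policies compare several executions of a system and are therefore hyperproperties [1]. Many of them are $k$-safety hyperproperties: every violation can be seen on finite prefixes of $k$ executions. Finkbeiner, Haas, and Torfah [2] gave the regular ones a canonical representation by minimal, deterministic, tight, and permutation-complete bad-prefix automata. One of their aims was the construction of efficient monitors.

A monitor, however, usually observes many more than $k$ traces. In the *parallel model* [3], it reads $m$ traces in lockstep and must report any violation among them. The standard monitor runs a copy of a bad-prefix automaton on every $k$-tuple and thus uses on the order of $m^k$ bits. Some copies can be dropped if the specification is symmetric, reflexive, or transitive [3]. This raises the question of how much any analysis of the specification could save.

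The answer depends on the policy. Consider the formula
$$\forall\pi\forall\pi'.\ \Box\big((a_\pi\wedge b_{\pi'})\rightarrow\bigcirc\Box\neg(a_\pi\wedge b_{\pi'})\big),$$
which says that a client (showing $a$) and a server (showing $b$) meet at most once. Its monitors must remember a graph, which takes $\Theta(m^2)$ bits. Noninterference also relates two traces, but a monitor only needs to remember which traces have had equal inputs so far. This is a partition, and takes $\Theta(m\log m)$ bits.

In this paper, we classify the optimal memory $\mu(m)$ of deterministic monitors in the parallel model, for all regular $k$-safety hyperproperties and all $k\ge2$. Equivalently, we classify the growth of the canonical automata in their arity. Exactly one of the following holds:

1. $\mu(m)=O(1)$;
2. $\mu(m)=\Theta(m)$;
3. $\mu(m)=\Omega(m\log m)$ and $\mu(m)=O(m^{k-\varepsilon})$ for some $\varepsilon>0$;
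4. $\mu(m)=\Theta(m^k)$.

No such hyperproperty has optimal memory $\Theta(\log m)$, $\Theta(m\log\log m)$, or $\Theta(m^k/\log m)$. Moreover, a single small automaton certifies a saving at all scales. If, for one value of $t$, fewer than $t^k$ bits suffice for $kt$ traces, then $O(m^{k-\varepsilon})$ bits suffice for $m$ traces.

We then show that the third range has no further gaps on the scale $m^a\log^bm$ with rational $a$ and $b$. For instance, two trace quantifiers already give every rational exponent between $1$ and $2$. For functions that are $\Omega(m\log^2m)$ and computable in linear space, we give a necessary and sufficient condition for being the memory of a regular $k$-safety hyperproperty. We also determine all real exponents that occur, and we show that the classification cannot be carried out by an algorithm.

Section II fixes the terminology. Section III proves the gaps, and Section IV constructs hyperproperties with prescribed memory. Section V treats decidability, and Section VI discusses related work.

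## II. Background

### A. Hyperproperties

Let $\Sigma$ be a finite alphabet and let $k\ge2$. A *hyperproperty* $\mathbf S$ is a set of subsets of $\Sigma^\omega$. A set $T$ of traces *extends* a set $P$ of finite words if every word in $P$ is a prefix of a trace in $T$. If no extension of $P$ is in $\mathbf S$, then $P$ is a *bad prefix*. We call $\mathbf S$ a *$k$-safety hyperproperty* if every $T\notin\mathbf S$ extends a bad prefix of at most $k$ words. In this case $\mathbf S$ is closed under subsets, and for nonempty $T$,
$$T\in\mathbf S\iff\{t_1,\dots,t_k\}\in\mathbf S\ \text{ for all }t_1,\dots,t_k\in T.\tag{1}$$

We call $\mathbf S$ *regular* if there is a deterministic finite automaton (DFA) $\mathcal A$ over $\Sigma^k$ such that $T\notin\mathbf S$ if and only if $\mathcal A$ accepts a prefix of some $k$-tuple of traces from $T$. In [2], the automaton may have any arity. By (1), a product construction converts it to arity $k$.

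### B. HyperLTL

We only need the *universally-safe* formulas of HyperLTL [2], [4]. They have the form $\forall\pi_1\dots\forall\pi_k.\,\psi$, where $\psi$ is an LTL formula over indexed propositions $a_{\pi_i}$ that defines a safety language. A set $T$ satisfies the formula if all its $k$-tuples satisfy $\psi$. Such formulas define regular $k$-safety hyperproperties. By Kamp's theorem, every property of $\omega$-words that is first-order definable from the order of positions can effectively be written in LTL [5].

### C. Monitors

An *$m$-monitor* for $\mathbf S$ is a complete DFA over $\Sigma^m$, with absorbing accepting states, that accepts some prefix of $(t_1,\dots,t_m)$ if and only if $\{t_1,\dots,t_m\}\notin\mathbf S$. A monitor need not report a violation at the earliest moment. Let $N(m)$ be the least number of states of an $m$-monitor. The *memory* of $\mathbf S$ is $\mu(m)=\log N(m)$.

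### D. Notations

Logarithms are binary, and $[m]=\{1,\dots,m\}$. We identify a word $u$ over $\Sigma^m$ with a tuple $(u_1,\dots,u_m)$ of words of equal length. For a tuple $e$ of indices, $u_e$ is the corresponding tuple of components. Sets of indices are read in increasing order. All hypergraphs are finite and $k$-uniform, and have at least one vertex. Hidden constants may depend on $k$ and $\mathbf S$.

## III. Gaps in the Memory of Monitors

Throughout this section, $\mathbf S$ is a regular $k$-safety hyperproperty.

### A. Canonical automata as monitors

**Definition 1 (Residual).** The *residual* of $u\in(\Sigma^m)^*$ is
$$\mathrm{Res}(u)=\{x\in(\Sigma^\omega)^m\mid\{u_1x_1,\dots,u_mx_m\}\in\mathbf S\}.$$

By (1), for $m\ge k$,
$$\mathrm{Res}(u)=\{x\mid x_e\in\mathrm{Res}(u_e)\text{ for all $k$-element sets }e\subseteq[m]\}.\tag{2}$$

**Lemma 1.** *$N(m)$ is the number of residuals of arity $m$. It equals the size of the minimal complete deterministic, tight, and permutation-complete bad-prefix automaton of arity $m$, and it is computable from $\mathcal A$ and $m$.*

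*Proof.* Words that lead a monitor to the same state have the same residual. Conversely, the residuals form a DFA in which the letter $a$ leads from $\mathrm{Res}(u)$ to $\mathrm{Res}(ua)$ and $\emptyset$ is accepting. It is a monitor, since every violating tuple has a prefix with empty residual.

By closure under subsets, $\mathrm{Res}(u)=\emptyset$ if and only if $\{u_1,\dots,u_m\}$ is a bad prefix. So this DFA accepts all representations of all bad prefixes, which is what tightness and permutation-completeness mean. It is minimal, because the minimal DFA for this language is also a monitor.

To compute it, take the product of $m^k$ copies of $\mathcal A$ with accepting states made absorbing. Declare a state accepting if every infinite run from it makes some copy accept, and minimize. ∎

**Lemma 2.** *The function $\mu$ is nondecreasing, and $\mu(m)\le(4km/n)^k\mu(n)$ for $k\le n\le m$.*

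*Proof.* The residual of $(u,u_m)$ determines that of $u$, because $x\in\mathrm{Res}(u)$ if and only if $(x,x_m)\in\mathrm{Res}(u,u_m)$. Hence $N(m)\le N(m+1)$.

Let $t=\lfloor n/k\rfloor$, and split $[m]$ into $\lceil m/t\rceil\le4km/n$ groups of size at most $t$. Every $k$-element set lies in a union of $k$ groups, and such a union has at most $n$ elements. By (2), the residuals on these unions determine $\mathrm{Res}(u)$. ∎

In particular, $\mu(m)=O(m^k)$. The residual of $u$ does not determine the residuals of its subtuples, so counting the reachable states of the product does not give $N(m)$.

**Example 1.** Suppose that all traces must agree on $s$ at all times, and that two traces which show $a$ simultaneously before the first $s$ must agree on $b$ at the first $s$. The product monitor stores the graph of the pairs that have shown $a$ together, and this graph is arbitrary. The residual depends only on its connected components. Thus $O(m\log m)$ bits suffice.

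### B. The gaps below $m\log m$

The lower gaps are governed by the number of prefixes that cannot exchange their futures.

**Definition 2 (Rank).** Let $u\in(\Sigma^m)^*$. For a finite set $X\subseteq[m]\times\Sigma^\omega$, let $uX=\{u_ix\mid(i,x)\in X\}$. We call $X$ *good* if every index in $[m]$ occurs in it and $uX\in\mathbf S$. We write $i\preceq j$ if $X\cup\{(j,x)\}$ is good whenever $X$ is good and $(i,x)\in X$. We write $i\sim j$ if $i\preceq j$ and $j\preceq i$. The *rank* of $u$ is the number of classes of $\sim$. The rank of $\mathbf S$ is the supremum of the ranks of all words of all arities.

The relation $\preceq$ is reflexive, and it is transitive because $\mathbf S$ is closed under subsets. So $\sim$ is an equivalence.

**Lemma 3.** *If $\mathbf S$ has rank at most $c$, then $N(m)\le2^{N(k)c^k}c^m$.*

*Proof.* Given $u$, number the classes of $\sim$ by a map $\kappa:[m]\to[c]$. For $x\in(\Sigma^\omega)^m$, let $X=\{(j,x_i)\mid i\sim j\}$. If $x\in\mathrm{Res}(u)$, then $X$ is good, since its pairs can be added to $\{(i,x_i)\mid i\in[m]\}$ one at a time. The converse follows from closure under subsets.

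By (1), $X$ is good if and only if $x_e\in\mathrm{Res}(u_{e'})$ for all $e,e'\in[m]^k$ with $\kappa(e)=\kappa(e')$. Therefore $\mathrm{Res}(u)$ is determined by $\kappa$ and by the sets $\{\mathrm{Res}(u_{e'})\mid\kappa(e')=a\}$ for $a\in[c]^k$. There are $c^m$ choices for $\kappa$ and at most $2^{N(k)}$ for each of these sets. ∎

**Lemma 4.** *If $\mathbf S$ has rank at least $c$, then $N(m)\ge c^{\,m-kc^2}$.*

*Proof.* We may assume $m>kc^2$. Choose a word $u$ and a set $I$ of $c$ pairwise inequivalent indices. The arity of $u$ may be much larger than $m$, so we first extract short witnesses.

Order every two-element subset $\{a,b\}$ of $I$ so that $a\not\preceq b$. There is a good set $X_{ab}$ and a pair $(a,x_{ab})\in X_{ab}$ such that $X_{ab}\cup\{(b,x_{ab})\}$ is not good. By (1), there is a set $Y_{ab}\subseteq X_{ab}$ of at most $k-1$ pairs with
$$uY_{ab}\cup\{u_bx_{ab}\}\notin\mathbf S.\tag{3}$$
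Let $v$ be a tuple with a separate component $u_i$ for every subset $\{a,b\}$ and every $(i,y)\in Y_{ab}$. Its arity $h$ is at most $kc^2$. For $s\in I^{m-h}$, let $w^s=(v,u_{s_1},\dots,u_{s_{m-h}})$. We claim that these words have different residuals.

Let $s_p\ne s'_p$. Exchanging $s$ and $s'$ if necessary, we have $s_p=a$ and $s'_p=b$ in the order chosen above. Define a continuation $z$ as follows:

- the component of $v$ that belongs to $(i,y)\in Y_{ab}$ is continued by $y$;
- component $h+p$ is continued by $x_{ab}$;
- every other component is, in $w^s$, a copy of some $u_i$, and is continued by some $y$ with $(i,y)\in X_{ab}$.

All traces of $w^sz$ lie in $uX_{ab}$, so $z\in\mathrm{Res}(w^s)$. The traces of $w^{s'}z$ include the set in (3), so $z\notin\mathrm{Res}(w^{s'})$. ∎

**Theorem 1.** *If $\mathbf S$ has finite rank $c$, then $N(m)=\Theta(c^m)$. If it has infinite rank, then $\mu(m)=\Omega(m\log m)$.*

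*Proof.* The first claim combines Lemmas 3 and 4. For the second, apply Lemma 4 with $c=\lfloor\sqrt{m/(2k)}\rfloor$ to obtain $\mu(m)\ge\frac m2\log c$. ∎

### C. The gap below $m^k$

We now show that, up to logarithmic factors, the memory is the largest number of edges in a certain family of hypergraphs. In view of Example 1, we must discount constraints that follow from other constraints.

**Definition 3 (Shattering).** Let $m\ge k$. A *constraint* is a pair $(e,R)$ of a $k$-element set $e\subseteq[m]$ and a residual $R$ of arity $k$. A word $u\in(\Sigma^m)^*$ *imposes* $(e,R)$ if $\mathrm{Res}(u_e)=R$. It *escapes* $(e,R)$ if $x_e\notin R$ for some $x\in\mathrm{Res}(u)$.

A set $U$ of words *shatters* a set $D$ of constraints if, for every $D'\subseteq D$, some $u\in U$ imposes all constraints in $D'$ and escapes all constraints in $D\setminus D'$. Let $d(m)$ be the largest size of a set shattered by $(\Sigma^m)^*$.

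By (2), no word both imposes and escapes a constraint. A word may do neither. Some word imposes all constraints of a shattered set, so their sets $e$ are distinct. We view these sets as the edges of a hypergraph on $[m]$.

The upper bound in the next theorem uses a pairing argument of Alon, Ben-David, Cesa-Bianchi, and Haussler [6].

**Theorem 2.** *Let $m\ge k$, and let $M=N(k)\binom mk$ be the number of constraints. Then*
$$d(m)\le\mu(m)\le(d(m)+1)\log^2(2M).$$

*Proof.* We say that a constraint *separates* two words if one imposes it and the other escapes it. Separated words have different residuals, which gives the lower bound.

Conversely, words with different residuals are separated. Indeed, let $x\in\mathrm{Res}(u)\setminus\mathrm{Res}(u')$. By (2), $x_e\notin\mathrm{Res}(u'_e)$ for some $e$. Then $u'$ imposes $(e,\mathrm{Res}(u'_e))$ and $u$ escapes it.

We show by induction on $r$ that a set $U$ of at least $(2M)^r$ words with different residuals shatters at least $2^r$ sets. For $r=0$, it shatters the empty set. For $r>0$, form $M(2M)^{r-1}$ disjoint pairs of words. Some constraint $\gamma$ separates at least $(2M)^{r-1}$ of these pairs. Let $U_1$ consist of the words in $U$ that impose $\gamma$, and $U_0$ of those that escape it. By induction, each of $U_0$ and $U_1$ shatters at least $2^{r-1}$ sets. None of these sets contains $\gamma$, and $U$ shatters all of them. If both $U_0$ and $U_1$ shatter $D$, then $U$ also shatters $D\cup\{\gamma\}$. This gives at least $2^r$ sets.

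At most $(M+1)^{d(m)}$ sets are shattered. Taking one word for each residual, we obtain $\lfloor\mu(m)/\log(2M)\rfloor\le d(m)\log(M+1)$, and the upper bound follows. ∎

Let $K_t$ denote the complete $k$-partite hypergraph with $t$ vertices in each part. Erdős [7] proved that a hypergraph on $m$ vertices without a copy of $K_t$ has $O(m^{k-1/t^{k-1}})$ edges.

**Theorem 3.** *If $\mu(kt)<t^k$ for some $t\ge1$, then*
$$\mu(m)=O\big(m^{k-1/t^{k-1}}\log^2m\big).$$
*Otherwise, $\mu(m)\ge\lfloor m/k\rfloor^k$ for all $m$.*

*Proof.* Suppose that the hypergraph of a shattered set contains a copy of $K_t$ with vertex set $I$. The $t^k$ constraints of this copy are shattered too. If $u$ imposes one of them, so does $u_I$. If $u$ escapes one of them, so does $u_I$, because $x\in\mathrm{Res}(u)$ implies $x_I\in\mathrm{Res}(u_I)$. After renumbering $I$ in increasing order, we get $\mu(kt)\ge d(kt)\ge t^k$.

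Hence, if $\mu(kt)<t^k$, Erdős's bound applies to $d(m)$, and Theorem 2 gives the first claim. The second holds because $\mu$ is nondecreasing. ∎

The saving remains polynomial if we also charge for the space needed to compute the transitions.

**Corollary 1.** *If $\mu(m)$ is not $\Theta(m^k)$, then for some $\delta>0$ a single algorithm monitors any number $m$ of traces in total space $O(m^{k-\delta})$.*

*Proof.* By Theorem 3, $\mu(n)=O(n^{k-\varepsilon})$ for some $0<\varepsilon\le1$. States of the product automaton of arity $n$ have $O(n^k)$ bits, so reachability and equality of residuals can be decided in polynomial space. Represent each residual by its least reachable product state, and number the residuals in this order. Transitions between these numbers can then be computed in space $O(n^b)$ for a constant $b\ge1$.

For large $m$, let $n=\lceil m^{1/b}\rceil$. Run this monitor on each of the $O((m/n)^k)$ unions from the proof of Lemma 2, repeating a trace where a union has fewer than $n$ elements. The total space is $O((m/n)^kn^{k-\varepsilon}+m)=O(m^{k-\varepsilon/b})$. ∎

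### D. The classification

**Theorem 4 (Classification).** *For every regular $k$-safety hyperproperty with $k\ge2$, exactly one of the following holds.*

1. *The rank is $1$, and $\mu(m)=O(1)$.*
2. *The rank is finite and at least $2$, and $\mu(m)=\Theta(m)$.*
3. *The rank is infinite, $\mu(m)=\Omega(m\log m)$, and $\mu(m)=O(m^{k-\varepsilon})$ for some $\varepsilon>0$.*
4. *$\mu(kt)\ge t^k$ for all $t$, and $\mu(m)=\Theta(m^k)$.*

*Proof.* Combine Theorems 1 and 3 with $\mu(m)=O(m^k)$. ∎

**Example 2.** All four cases occur for formulas $\forall\pi\forall\pi'.\,\psi$. The middle column describes the nonempty residuals of nonempty words.

| $\psi$ | Residuals | Memory |
|---|---|---|
| $\Box(a_\pi\leftrightarrow a_{\pi'})$ | only one | $O(1)$ |
| $(a_\pi\leftrightarrow a_{\pi'})\to\Box(b_\pi\leftrightarrow b_{\pi'})$ | one per partition of $[m]$ into at most two parts | $\Theta(m)$ |
| $\neg(i_\pi\leftrightarrow i_{\pi'})\,\mathcal R\,(o_\pi\leftrightarrow o_{\pi'})$ (noninterference) | one per partition of $[m]$ | $\Theta(m\log m)$ |
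| the policy from Section I | at least one per bipartite graph between two halves of $[m]$ | $\Theta(m^2)$ |

## IV. Hyperproperties with Prescribed Memory

We now determine which rates occur in the third case. We construct formulas whose monitors must store a hypergraph from a given class and need to store little else.

**Definition 4 (Testable class).** A class $\mathcal H$ of hypergraphs is *testable* if

- it contains the one-vertex hypergraph,
- it is closed under isomorphism and under deleting vertices and edges, and
- membership of a hypergraph on $[n]$ is decided by a Turing machine that has $O(n)$ work space and may ask whether a given set is an edge.

We write $\mathcal H_n$ for the members with vertex set $[n]$, and $h(m)=\log\max_{n\le m}|\mathcal H_n|$.

**Theorem 5.** *For every testable class $\mathcal H$ there is a universally-safe formula with $k$ quantifiers whose memory satisfies*
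$$h(m)\le\mu(m)\le h(m)+O(m\log m).$$
*If the members of $\mathcal H$ have boundedly many vertices, then $\mu(m)=O(m)$. The formula is computable from the machine and its space bound.*

The traces will act as vertices and build a hypergraph edge by edge. After every change, they must certify membership in $\mathcal H$ by a computation in which each vertex holds one tape cell. For this, the vertices must be lined up without holes. A safety hyperproperty cannot demand this directly, because removing a trace creates a hole but never creates a violation. We therefore let the traces count through many lists, under rules that make it impossible to skip the list of exactly the vertices present.

### A. Certificates

By enlarging its alphabet, we may assume that the machine for $\mathcal H$ uses exactly $n$ cells. To ask about $\{i_1,\dots,i_k\}$, it places $k$ markers on these cells, moves its head to the first marker, and guesses the answer in its state.

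We use the standard encoding of computations by tiles. A tile records the contents of a cell and of its two neighbors, including markers, head, and state. After accepting, the machine marks every cell as final. This gives a finite set $\Gamma$ of tiles and two kinds of conditions on arrays of tiles with $n$ columns:

- *local conditions* restrict the tiles in the first and last row, the tiles in the first and last column, and horizontally and vertically adjacent pairs;
- *query conditions* are given by sets $\mathit{Yes},\mathit{No}\subseteq\Gamma^k$: if $k$ distinct columns carry, in one row, a tuple from $\mathit{Yes}$ (from $\mathit{No}$), then they form (do not form) an edge.

An array with at least one row that meets these conditions is a *certificate*. A hypergraph on $[n]$ is in $\mathcal H$ if and only if it has a certificate.

### B. The formula

A letter consists of a control symbol and a data symbol. The control symbols are $\mathsf{name},\mathsf{edge},\bot,\mathsf{old},\mathsf{new},\top,\mathsf{row},\mathsf{stop}$. The data symbol is a bit at $\mathsf{name}$, a label in $\{0,\dots,k\}$ at $\mathsf{edge}$, one of $<,=,>$ at $\mathsf{old}$ and $\mathsf{new}$, and a tile at $\mathsf{row}$. Otherwise it is arbitrary. We pad the data alphabet to a power of two, so that letters are sets of propositions. The hyperproperty is defined by the following rules.

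**(C)** All traces have the same control symbols up to and including the first $\mathsf{stop}$. Before it, the data symbols have the right type, and every prefix of the control sequence extends to a word in $(\mathsf{name}\cdot A)^*(\mathsf{edge}\cdot A)^*$, where
$$A=\bot\,\mathsf{new}^+\,\top\,\mathsf{row}^+\ \big(\bot\,(\mathsf{old}^+\mathsf{new}^*\mid\mathsf{new}^+)\,\top\,\mathsf{row}^+\big)^*\ \bot\top.$$

All further rules concern only the positions before the first $\mathsf{stop}$. Each block $A$ in this decomposition is an *audit*. A factor from $\bot$ to the next $\top$ is a *round*, and the $\mathsf{row}$ positions after a round form its *table*. An audit ends exactly with the round $\bot\top$.

The *name* of a trace is the sequence of bits that it has shown at $\mathsf{name}$ positions so far.

**(N)** Traces with the same name show the same letter.

At any time, we call the classes of traces with equal names *vertices*, and order them lexicographically by name.

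**(E)** At an $\mathsf{edge}$ position, no two vertices show the same nonzero label. If all labels $1,\dots,k$ appear, the vertices that show them are *inserted* as an edge. No edge is inserted twice.

The vertices and the edges inserted so far form the *current hypergraph*.

**(P)** At an $\mathsf{old}$ or $\mathsf{new}$ position, for all vertices $x<y$, either $x$ shows $<$ or $y$ shows $>$.

In increasing order, the vertices thus show some symbols $<$, at most one $=$, and then some symbols $>$. So the position points either at one of the $n$ vertices or into one of the $n+1$ gaps around them. Vertices and gaps are linearly ordered. We add $\bot$ as a least and $\top$ as a greatest element, and read a round as a word of *entries* from this order.

An entry is *fresh* if its control symbol is $\mathsf{new}$ or $\top$, or if it is the first $\bot$ of an audit. The fresh entries form a suffix of every round.

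The next rules apply to every round $w$, to the following round $w'$ of the same audit, and to all $x<y$ among the vertices, $\bot$, and $\top$. The letters $c,c'$ stand for arbitrary entries.

**(A1)** No vertex occurs twice in $w$.

**(A2)** If $xc$ is a factor of $w$ and this $x$ is fresh, then $c\le y$.

**(A3)** If $xyc$ is a factor of $w$ and $c\ne\top$, then $xy$ is a factor of $w'$.

**(A4)** If $xc$ is a factor of $w$ and $c<y$, then $w'$ has a factor $xc'$ where either $c'<y$, or $c'=y$ and this entry is fresh.

In a table, every vertex shows a column of tiles.

**(T)** In the table of $w$, the column of every vertex that occurs in $w$ meets the first-row, last-row, and vertical conditions. For vertices $x,y$, if $\bot x$, $x\top$, or $xy$ is a factor of $w$, then the corresponding columns meet the first-column, last-column, or horizontal condition, respectively. Any $k$ distinct vertices that occur in $w$ meet the query conditions for the current hypergraph.

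Rules (A2)–(A4) take effect when the rounds they mention are complete. The last-row condition takes effect when the table is ended by $\bot$. All other rules take effect immediately.

Whether an entry is below, equal to, or above a vertex $y$ can be read from a trace of $y$ alone. Hence every rule is a universal statement about at most $k$ traces, and every violation shows on a finite prefix. The rules are also first-order definable. This is immediate for names, rounds, and edges, which only need quantification over positions. The control sequences are described by their first letter, their factors of length at most three, and the absence of $\mathsf{name}$ after $\mathsf{edge}$. By Kamp's theorem, the rules are expressed by a universally-safe formula with $k$ quantifiers.

### C. Correctness of audits

**Lemma 5.** *If an audit is completed without violating a rule, then the current hypergraph is in $\mathcal H$.*

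*Proof.* Let $x_1<\dots<x_n$ be the vertices, let $x_0=\bot$ and $x_{n+1}=\top$, and let $W=x_0x_1\cdots x_{n+1}$. It suffices to show that $W$ is a round of the audit, since by (T) its table is then a certificate. We compare rounds lexicographically.

We first observe:

$(*)$ *If a round begins with $x_0\cdots x_j$ and this $x_j$ is fresh, then the round is at most $W$.*

If $j=n+1$, the round is $W$. Otherwise, the next entry is at most $x_{j+1}$ by (A2). If it is smaller, we are done. If it equals $x_{j+1}$, it is fresh, and we repeat the argument.

By $(*)$ with $j=0$, the first round is at most $W$. Now let $w<W$ be a round. Both words end at their only $\top$, so $w$ begins with $x_0\cdots x_jc$ for some $j\le n$ and $c<x_{j+1}$. In particular $c\ne\top$. Hence $w\ne\bot\top$, and there is a following round $w'$.

For $i<j$, the factor $x_ix_{i+1}$ of $w$ is followed by an entry other than $\top$. By (A3), it is a factor of $w'$. By (A1), $w'$ therefore begins with $x_0\cdots x_j$. By (A4) and (A1), its next entry is either smaller than $x_{j+1}$ or a fresh $x_{j+1}$. In the first case $w'<W$, and in the second $w'\le W$ by $(*)$.

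So every round below $W$ is followed by a round that is at most $W$. As the audit is finite, it contains $W$. ∎

**Lemma 6.** *If the current hypergraph is in $\mathcal H$, then the vertices can perform an audit without violating a rule.*

*Proof.* Identify $\bot$, the vertices, and $\top$ with $0,1,\dots,n+1$. The first round is $0\,1\cdots(n+1)$, with all entries fresh. A round $w=v\,z\,\top$ with last vertex $z$ is followed by
$$w'=v\,(z+1)(z+2)\cdots(n+1),$$
where exactly the entries after $v$ are fresh. All rounds are increasing, which gives (A1). Read the vertex set of a round as a binary number in which vertex $1$ is the most significant digit. Each step subtracts one, so the sequence ends with $\bot\top$.

A fresh $x\ne\top$ is followed by $x+1$, which gives (A2). In the situation of (A3), the factor $xy$ lies in $v$ and is kept. In the situation of (A4), either $xc$ lies in $v$ and is kept, or $c=z$. In the latter case, $x$ is followed in $w'$ by the fresh entry $z+1\le y$.

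The vertices of a round other than $\bot\top$ induce a member of $\mathcal H$. In the table they show a certificate for it, while the other vertices show arbitrary tiles. This gives (T). ∎

*Proof of Theorem 5.* For the lower bound, let $n\le m$ and $G\in\mathcal H_n$. Give trace $i\in[n]$ the $\lceil\log n\rceil$-bit expansion of $i-1$ as its name, one bit at a time. Then insert the edges of $G$ one at a time. All intermediate hypergraphs are in $\mathcal H$, so Lemma 6 supplies the audits. Call the resulting word $u^G$.

If $e$ is an edge of $G'\in\mathcal H_n$ but not of $G$, consider the continuation that inserts $e$ and then stops. It lies in $\mathrm{Res}(u^G)$ but, by (E), not in $\mathrm{Res}(u^{G'})$. Thus $N(m)\ge N(n)\ge|\mathcal H_n|$.

For the upper bound, we describe a monitor. It has one sink for violations and one for $\mathsf{stop}$. Otherwise, with $n$ current vertices, it stores:

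1. for each trace, the number of its vertex;
2. the state of a DFA for the control sequence, and the last letter of each vertex;
3. for $\bot$ and each vertex, in the current and in the previous round, its occurrence, if any, and the up to two entries after it, with their freshness;
4. the current hypergraph.

This information can be updated letter by letter and suffices to check all rules. Items 1–3 take $O(m\log m)$ bits, since by (P) an entry has at most $2n+3$ values.

At most one $\mathsf{name}$ or $\mathsf{edge}$ position has occurred since the last completed audit, or since the start if there is none. All $\mathsf{name}$ positions precede all $\mathsf{edge}$ positions. By Lemma 5, the current hypergraph is therefore edgeless or a member of $\mathcal H_n$ with at most one extra edge. So item 4 takes $h(m)+O(\log m)$ bits.

Finally, suppose that the members of $\mathcal H$ have at most $n_0$ vertices. A $\mathsf{name}$ position at most doubles the number of vertices, so Lemma 5 gives $n\le2n_0$ at all times. Item 1 then takes $O(m)$ bits, and the other items take $O(1)$ bits. ∎

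### D. The possible growth rates

**Definition 5 (Smooth function).** A function $f$ from positive integers to positive integers is *$a$-smooth* if there is a constant $C$ such that, for all $n\le m$,
$$f(n)\le Cf(m)\qquad\text{and}\qquad f(m)\le C(m/n)^af(n).$$

We apply Theorem 5 to hypergraphs whose subhypergraphs are all sparse. Counting such objects by a random choice is a known method for building graph classes of prescribed size [8], [9].

**Theorem 6.** *Let $f(m)$ be computable in space $O(m)$, and let $\varepsilon>0$. Suppose that*

*(a) $f$ is $(k-\varepsilon)$-smooth and $f(m)=\Omega(m\log m)$, or*

*(b) $f$ is $k$-smooth, $f(m)=\Omega(m\log^2m)$, and $f(m)=O(m^{k-\varepsilon})$.*

*Then some universally-safe formula with $k$ quantifiers has memory $\Theta(f(m))$.*

*Proof.* Let $\ell(j)=\lceil\log(j+1)\rceil$. Multiplying $f$ by a constant, we may assume for all $j$ that $f(j)\ge j\ell(j)$ in case (a) and $f(j)\ge j\ell(j)^2$ in case (b). Let $g(j)=\lceil f(j)/\ell(j)\rceil$. In both cases $g(m)=O(m^{k-\varepsilon})$, and
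$$g(m)\le2C(m/j)^ag(j)\quad\text{for }j\le m,\tag{4}$$
where $a=k-\varepsilon$ in case (a) and $a=k$ in case (b).

Fix a sufficiently large integer $K\ge\max\{12C,\,4k/\varepsilon,\,4\}$. Let $\mathcal H$ consist of the hypergraphs in which, for all $j\ge1$, every set of $j$ vertices spans at most $Kg(j)$ edges. This class is testable, by running through all vertex sets and counting edges. For $n\le m$,
$$\log|\mathcal H_n|\le Kg(n)\log(n^k+1)=O(f(n))=O(f(m)).$$
By Theorem 5, it remains to prove $\log|\mathcal H_m|=\Omega(f(m))$.

Let $m$ be large and $B=\binom mk$. Choose a set of $g(m)$ edges on $[m]$ uniformly at random. Let $p_j$ be the probability that a fixed set of $j$ vertices spans at least $r=Kg(j)$ edges. Then
$$p_j\le\binom{\binom jk}{r}\Big(\frac{g(m)}B\Big)^r\le\Big(\frac{3\lambda_j}r\Big)^r,\qquad\text{where }\lambda_j=g(m)\Big(\frac jm\Big)^k.$$
We claim that $\binom mjp_j\le4^{-j}$.

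In case (a), (4) gives $3\lambda_j/r\le\frac12(j/m)^\varepsilon$. As $r\ge Kj$, we get $p_j\le16^{-j}(j/m)^j$. The claim follows from $\binom mj\le(3m/j)^j$.

In case (b), it suffices to show $p_j\le m^{-2j}$. If $j\ge m^{\varepsilon/(2k)}$, we use that (4) gives $3\lambda_j/r\le\frac12$, so
$$p_j\le2^{-Kj\ell(j)}\le j^{-Kj}\le m^{-2j}.$$
If $j<m^{\varepsilon/(2k)}$, then $\lambda_j=O(m^{-\varepsilon/2})$, with a constant that does not depend on $K$. For large $K$, this gives $p_j\le m^{-\varepsilon Kj/2}\le m^{-2j}$.

Summing over $j$, the random hypergraph lies in $\mathcal H$ with probability at least $2/3$. Hence
$$|\mathcal H_m|\ge\frac23\binom B{g(m)}\ge\frac23\Big(\frac B{g(m)}\Big)^{g(m)}.$$
Since $B/g(m)=\Omega(m^\varepsilon)$, we obtain $\log|\mathcal H_m|=\Omega(g(m)\log m)=\Omega(f(m))$. ∎

We say that $f$ *occurs* if some regular $k$-safety hyperproperty has memory $\Theta(f)$.

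**Theorem 7 (Characterization).** *Let $f(m)=\Omega(m\log^2m)$ be computable in space $O(m)$. Then $f$ occurs if and only if it is $k$-smooth and either $f(m)=\Theta(m^k)$ or $f(m)=O(m^{k-\varepsilon})$ for some $\varepsilon>0$.*

*Proof.* The conditions are necessary by Lemma 2 and Theorem 4. The rate $m^k$ occurs by Theorem 5, applied to the class of all hypergraphs. The other rates occur by Theorem 6(b). ∎

**Corollary 2.** *For rationals $a>0$ and $b$, the rate $m^a\log^bm$ occurs if and only if one of the following holds:*

- *$a=1$, and $b=0$ or $b\ge1$;*
- *$1<a<k$;*
- *$a=k$ and $b=0$.*

*Proof.* Theorem 4 excludes all other pairs. The rates $m$ and $m^k$ occur by Example 2 and Theorem 7. Each of the remaining rates is within a constant factor of a function to which Theorem 6(a) applies. ∎

The *exponent* of $\mathbf S$ is $\limsup_m\log(1+\mu(m))/\log m$.

**Corollary 3.** *The exponents of regular $k$-safety hyperproperties are exactly $0$ and those reals in $[1,k]$ that are the limit superior of a computable sequence of rationals.*

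*Proof.* Necessity follows from Lemma 1 and Theorem 4. We have seen the exponents $0$ and $k$. So let $\alpha\in[1,k)$ be such a limit superior, and choose a rational $\varepsilon>0$ with $\alpha<k-\varepsilon$. We may assume that all terms of the sequence lie in $[1,k-\varepsilon]$. Fix a machine that enumerates the sequence. Let $b_n$ be the last term that it prints within $\lceil\log n\rceil$ steps, or $1$ if there is none. Then $\limsup b_n=\alpha$. Define
$$f(m)=m\log^2(m+1)+\max_{n\ge1}\ n^{b_n}\min\{1,m/n\}^k.$$
Each term of the maximum is nondecreasing in $m$, is nonincreasing after division by $m^k$, and is at most $\min\{m,n\}^{b_n}$. Terms with $n>m^{k/\varepsilon}$ are below $1$. So $f$ can be approximated within a constant factor in linear space, and Theorem 6(b) applies.

The exponent is at least $\alpha$, since $f(n)\ge n^{b_n}$. It is at most $\alpha$, since for every $\delta>0$ all but finitely many terms are at most $m^{\alpha+\delta}$, and the remaining ones are bounded. ∎

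## V. Decidability of Memory Bounds

We finally ask whether the memory of a given specification can be classified automatically. The input is an alphabet together with a DFA over $\Sigma^k$ or a universally-safe formula with $k$ quantifiers.

**Theorem 8.** *For a given $c$, it is decidable whether the rank is at most $c$. In particular, it is decidable whether $\mu(m)=O(1)$.*

*Proof.* Compute $N(k)$, and find $m$ with $(c+1)^{m-k(c+1)^2}>2^{N(k)c^k}c^m$. By Lemmas 3 and 4, the rank is at most $c$ if and only if $N(m)$ is at most the right-hand side. By Lemma 1, this can be checked. ∎

**Theorem 9.** *For every fixed $k\ge2$, deciding whether $\mu(m)=O(m)$ is $\Sigma^0_1$-complete, and deciding whether $\mu(m)=\Theta(m^k)$ is $\Pi^0_1$-complete. No algorithm distinguishes the two cases, even under the promise that one of them holds.*

*Proof.* We have $\mu(m)=O(m)$ if and only if the rank is at most $c$ for some $c$. By Theorem 8, this is a $\Sigma^0_1$ condition. We have $\mu(m)=\Theta(m^k)$ if and only if $N(kt)\ge2^{t^k}$ for all $t$. By Lemma 1, this is a $\Pi^0_1$ condition.

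Given a Turing machine, let $\mathcal H$ consist of all hypergraphs on $n$ vertices such that $n=1$ or the machine runs for at least $n$ steps on the empty input. This class is testable, uniformly in the machine. Apply Theorem 5. If the machine halts, the members of $\mathcal H$ have boundedly many vertices, and $\mu(m)=O(m)$. Otherwise, $\mathcal H$ contains all hypergraphs, and $\mu(m)\ge\binom mk$. ∎

Whenever a polynomial saving exists, a search for $t$ with $\mu(kt)<t^k$ will find one. There is, however, no computable bound on the least such $t$.

## VI. Related Work

The canonical automata are due to Finkbeiner, Haas, and Torfah [2], whose construction for raising the arity gives $\mu(m)=O(m^k)$. The parallel model and the optimizations for symmetric, reflexive, and transitive specifications are due to Finkbeiner, Hahn, Stenger, and Tentrup [3]. Other monitors for $k$-safety hyperproperties appear in [10], [11]. Bonakdarpour and Finkbeiner [12] study the complexity of evaluating HyperLTL on stored trace logs. We are not aware of an earlier classification of monitor memory in the number of traces.

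Our gaps resemble the jumps in the number of structures in a hereditary class, found by Scheinerman and Zito [13], Alon, Balogh, Bollobás, and Morris [14], and Terry [15], among others. Those results apply to the reachable states of the product monitor. As Example 1 shows, these can be far more numerous than the states of an optimal monitor. Definitions 2 and 3 are designed to handle this difference. Definition 3 is an instance of shattering for partial concept classes [16], and the counting argument in Theorem 2 comes from [6].

For constraint satisfaction problems, a related parameter is non-redundancy [17], which governs the space needed to decide satisfiability in a stream [18]. It is linear or quadratic for nontrivial binary relations [17], while every rational exponent of at least $1$ occurs if the arity may grow [19]. For monitors, Corollary 2 gives all rational exponents in $[1,2]$ at arity two.

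Undecidability results for coloring problems on automatic graphs appear in [20], [21]. They also encode computations in pairwise regular constraints. Theorem 5 must in addition bound the information stored on every run, including runs that do not follow the intended simulation. Descriptions of growth exponents by computability conditions, as in Corollary 3, are known from symbolic dynamics [22].

## VII. Conclusion

For deterministic monitors in the parallel model, the memory of a regular $k$-safety hyperproperty has three gaps: between $1$ and $m$, between $m$ and $m\log m$, and just below $m^k$. On the scale $m^a\log^bm$ with rational $a>0$ and $b$ there are no others, and universally-safe HyperLTL attains every remaining rate up to $m^k$. Polynomial savings over the product monitor always have a finite certificate, but their existence is undecidable.

Several questions remain open. For irregular functions that are not $\Omega(m\log^2m)$, our necessary and sufficient conditions do not coincide. We have not considered randomized monitors, or traces that arrive one after another. Finally, the algorithm of Corollary 1 saves space but may be slow, and we do not know whether a polynomial saving in space is always possible with polynomial time per step.
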